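# The Price of Changing Speed: Non-clairvoyant Scheduling for Weighted Flow Time with Transition Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online speed scaling for weighted flow time plus energy when every change of speed has a cost. The processor has finitely many speeds and a convex power function with $P(0)=0$. Changes are instantaneous, and their cost is any metric in which a jump costs at least as much as the jumps nested inside it. For every such processor and every fixed $0<\epsilon\le1$, we show that the optimal competitive ratio with $(1+\epsilon)$-speedup is $\Theta(\log\kappa)$. Here $\kappa$ is the largest number of geometrically separated speeds that are roughly equidistant in the metric. The upper bound is attained by a deterministic non-clairvoyant algorithm, and the lower bound holds even for randomized clairvoyant algorithms and unit weights. In particular, the ratio is constant when transition costs are additive, and it is $\Theta(\log\log(s_{\max}/s_{\min}))$ when every change within a speed range $[s_{\min},s_{\max}]$ has the same cost. When changes are free, a related argument improves the non-clairvoyant ratio $16(1+\frac1\epsilon)^2$ of Chan, Lam and Lee to $2(1+\frac1\epsilon)$.

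## 1 Introduction

In the speed scaling model of Yao, Demers and Shenker [23], a processor running at speed $s$ draws power $P(s)$ and may change its speed for free. Real processors pay for each change. For example, moving the supply voltage from $V$ to $V'$ dissipates energy proportional to $|V^2-V'^2|$ [11], and the operation may also carry a fixed overhead. This paper determines how such costs affect the competitive ratio.

**Flow and energy.** Albers and Fujiwara [1] proposed minimizing total flow time plus energy. The first algorithms for weighted jobs [6, 8] are clairvoyant and vary the speed continuously. For unit weights, Lam et al. [17] let the speed depend only on the number of active jobs, and this approach is 2-competitive for arbitrary power functions [3, 6]. Non-clairvoyant algorithms, which learn the size of a job only at its completion, were introduced to this problem in [12].

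**Changing speed at discrete times.** Chan, Lam and Lee [13] asked whether weighted jobs can be handled by changing the speed only at arrivals and completions. They used the policy AJW, which sets the power to the total weight of active jobs. Their non-clairvoyant algorithm WLAPS is $8\alpha^2$-competitive for $P(s)=s^\alpha$, and $16(1+\frac1\epsilon)^2$-competitive for arbitrary $P$ with $(1+\epsilon)$-speedup. Bounds of the same order were later obtained for unrelated machines [15]. Their transformation LLB converts any algorithm into one that follows AJW, at twice the cost.

These results limit when the speed changes, but they do not charge for the changes. AJW may change speed twice per job on an input that the optimal schedule serves at a single speed.

**Paying for transitions.** Transition costs are understood in several special cases. Without a queue of waiting jobs, these include power-down strategies [4] and data center right-sizing [2, 18]. With a queue, wake-up costs have been studied for one processor [16] and for identical processors [14]. Closest to our work, Rutten and Mukherjee [21] give a 5-competitive algorithm for a fluid workload with linear power and linear switching cost. As they observe, the queue prevents the problem from being a metrical task system [10]. Other related models have flow time and switching cost but no energy [22], or count changes of bandwidth under hard service constraints [9]. We know of no competitive algorithm for flow plus energy with general convex power and a cost for changing speed, even for clairvoyant unit-weight jobs.

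**Our contribution.** We consider a processor with finitely many speeds, a convex power function with $P(0)=0$, and a monotone transition metric $d$ (see Section 2). Its *spread* $\kappa$ is the largest size of a set of speeds in which consecutive members differ by a factor of at least 2 and are at distance at least a quarter of the set's diameter. If all consecutive speeds of the processor differ by a factor of at least 2, then $\log\kappa$ is the doubling dimension of $d$ up to a constant factor.

For $0<\epsilon\le1$, we give a deterministic non-clairvoyant algorithm that is $O(\epsilon^{-7}\log(\kappa/\epsilon))$-competitive with $(1+\epsilon)$-speedup (Theorem 1). On the same processor, every online algorithm with speedup at most 2 has ratio $\Omega(\log\kappa)$ (Theorem 2). Thus, for fixed $\epsilon$, one parameter determines the optimal ratio of each processor, and neither clairvoyance nor randomization changes its order. Additive costs, such as the voltage cost above, admit a constant ratio. A fixed overhead does not, even for $P(s)=s^2$.

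**Table 1.** Non-clairvoyant ratios for weighted flow plus energy plus transition cost, with convex power and $(1+\epsilon)$-speedup. Asymptotic bounds are for fixed $\epsilon\le1$.

| Transition cost | Speeds | Competitive ratio |
|---|---|---|
| none | continuous | $16(1+\frac1\epsilon)^2$ [13]; $2(1+\frac1\epsilon)$ **(new)** |
| additive | any finite set | $O(1)$ **(new)** |
| fixed per change | $\{0\}\cup[s_{\min},s_{\max}]$ | $\Theta(\log\log(s_{\max}/s_{\min}))$ **(new)** |
| any monotone metric | any finite set | $\Theta(\log\kappa)$ **(new)** |

Our speed scaling policy sees only the total active weight. Like the policy of [21], it moves up in response to flow and down in response to energy. The difficulty is that accumulated flow does not show that the current speed is too low, because the flow may come from an old backlog. We therefore search for the right speed as in a search with one-sided lies [20], using multiplicative weights [19]. To bound the effect of the backlog, we adapt the idea behind LLB of catching up with the lag against another schedule, and we sort the lag by the speed at which it arose.

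**Implication for free speed changes.** In the model of [13], we show that any deterministic, locally $c$-competitive job selection policy is $2c$-competitive when combined with AJW. The same argument gives the first row of Table 1, and a non-clairvoyant ratio of $(e+1)(\alpha+1)$ for $P(s)=s^\alpha$ with unbounded speed and no speedup (Theorem 3).

**Limits of the model.** Some speedup is necessary for deterministic algorithms, already with a single positive speed [5]. We do not treat transitions that take time, which rule out a uniform bound even in the model of [21]. We also do not treat static or non-convex power, and we do not claim that the dependence on $\epsilon$ is optimal.

## 2 Definitions and Notations

Finitely many jobs arrive online at one preemptive processor. Job $j$ has a release time, a weight $w(j)>0$ and a size $p(j)>0$. The weight is revealed at release. A job is *active* from its release until its completion, and $W(t)$ denotes the total weight of active jobs at time $t$. For a set $O$ of jobs, $w(O)$ is its total weight.

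**Processor.** The states are $0,1,\dots,k$, with speeds $0=s_0<s_1<\dots<s_k$ and powers $0=P_0<P_1<\dots<P_k$. We assume that $P_i/s_i$ is non-decreasing for $i\ge1$, which holds when $P_i=P(s_i)$ for a convex $P$ with $P(0)=0$. Moving from $i$ to $j$ is instantaneous and costs $d(i,j)$. We assume that $d$ is a metric and is *monotone*:
$$d(i,j)\le d(i',j')\qquad\text{whenever } i'\le i\le j\le j'.$$
With $(1+\epsilon)$-speedup, state $i$ has speed $(1+\epsilon)s_i$, and the powers and transition costs are unchanged.

The spread $\kappa\ge2$ is the largest $m$ for which there are states $v_1<\dots<v_m$ with
$$s_{v_{i+1}}\ge2s_{v_i}\quad\text{and}\quad d(v_i,v_{i+1})\ge d(v_1,v_m)/4\qquad\text{for all } i<m.$$
For a set $Z$ of states, $L(Z)$ is the sum of the distances between consecutive members of $Z$.

**Flow, energy and transitions.** A *trajectory* $y(t)$ is a right-continuous step function on the states that starts from state 0. Its energy is $E(y)=\int P_{y(t)}\,dt$, and $S(y)$ is the total cost of its moves. The objective is $F+E+S$, where $F=\int W(t)\,dt$ is the total weighted flow. We write $x(t)$ for the trajectory of the online algorithm. Starred symbols refer to the optimal offline schedule OPT, which has no speedup.

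**Overview of analysis.** Fix any horizon $T$, and take all integrals and costs over $[0,T]$. For a trajectory $y$, define its *shortfall* and its *charge* by
$$M(y)=\int W(t)\,\mathbf 1[x(t)<y(t)]\,dt,\qquad C(y)=S(y)+\int P_{x(t)}\,\mathbf 1[x(t)\le y(t)]\,dt .$$
We first bound the shortfall of every trajectory by its charge plus a small fraction of $F$. We then construct from OPT one trajectory whose charge is small and whose shortfall controls $F$. The second step uses the following standard fact.

**Fact 1.** Suppose that fluid of several classes enters a queue that is empty at time $u$, and that a server drains it according to a fixed priority order. Let $D$ be a set of classes that have priority over all others. Then $D$ has positive backlog at time $t$ if and only if, for some $v\in[u,t]$, the arrivals of $D$ during $[v,t]$ exceed the server's capacity during $[v,t]$.

## 3 Non-clairvoyant Speed Scaling with Transition Costs

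Fix $0<\epsilon\le1$ and let
$$\eta=\frac\epsilon8,\quad c=1+\frac1\eta,\quad \delta=\frac1{8c^2},\quad n=32\kappa\Big(1+\Big\lceil\frac1\eta\Big\rceil\Big),\quad N=\Big\lceil\frac{\ln(n+1)}\delta\Big\rceil,\quad A=\frac{64N}\delta .$$

Jobs are selected by the weighted shortest-elapsed-time rule WSETF (see [7]). The *ratio* of a job is the work it has received divided by its weight. The active jobs of least ratio share the processor in proportion to their weights.

The speed scaling policy uses only a subset $Y$ of the states. Group the states $i\ge1$ into *bands* by the value of $\lfloor\log_{1+\eta}s_i\rfloor$, and let state 0 form its own band. For each band, with highest state $h$, and each integer $l$, put into $Y$ the lowest state of the band within distance $2^l$ of $h$. In particular, $Y$ contains both ends of every band.

Let $r_0$ be half the least distance between two states. Let $\mathrm{top}(a,r)$ and $\mathrm{bot}(a,r)$ be the highest and lowest states of $Y$ within distance $r$ of $a$. To *test* a state with thresholds $(f,g)$ is to move there and stay until the weighted flow accrued in the test reaches $f$ or the energy reaches $g$. The test then ends *by flow* or *by energy*, with ties going to energy. A test of state 0 never ends by energy.

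> **CAS (Climb And Search).** Repeat the following cycle. Let $a$ be the current state.
>
> *Climb.* For $r=r_0,2r_0,4r_0,\dots$, test $\mathrm{top}(a,r)$ with thresholds $(Ar,r)$, until a test ends by energy. Let $b$ be the state of that test.
>
> *Descent.* For $r=2r_0,4r_0,\dots$, run a search of radius $r$, until one succeeds. Then move to the lowest candidate deleted in that search, or to $\mathrm{bot}(b,r/2)$ if none was deleted.
>
> *Search of radius $r$.* Partition the interval $[\mathrm{bot}(b,r),\mathrm{bot}(b,r/2)]$ of $Y$ into at most $n+1$ intervals, called *cells*, of diameter at most $r/4$, with the lowest state alone in its cell. The highest state of each cell is a *candidate* and has mass 1. Repeatedly take the lowest candidate $v$ such that the candidates strictly above $v$ hold at most a $\delta$ fraction of the total mass, and test $v$ with thresholds $(r,r)$.
> - If the test ends by flow, double the mass of every candidate strictly above $v$.
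> - If it ends by energy, delete $v$ and all candidates above it.
>
> The search *succeeds* once $N$ tests have ended by flow, and it *fails* if no candidate remains.

Lemma 1 below shows that the cells exist. The length of a test is bounded away from zero, so $x$ is a trajectory. Our main result is the following.

**Theorem 1.** *On every processor of Section 2, and for every $0<\epsilon\le1$, WSETF with CAS and $(1+\epsilon)$-speedup is $O(\epsilon^{-7}\log(\kappa/\epsilon))$-competitive for weighted flow plus energy plus transition cost.*

### 3.1 Thinning the States

**Lemma 1.** (i) *Every interval of $Y$ of diameter $R$ can be partitioned into at most $n$ intervals of diameter at most $R/4$.*

(ii) *For every trajectory $y^*$ there is a trajectory $y$ in $Y$ with $y\le y^*$, $s_{y^*}\le(1+\eta)s_y$ and $S(y)\le23S(y^*)$.*

*Proof.* Consider a band with highest state $h$. Give each state $v\ne h$ of $Y$ in this band the level $l=\lceil\log_2d(v,h)\rceil$. Then $v$ is the lowest state of the band within distance $2^l$ of $h$, so different states have different levels. We claim that
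$$L(Z)\le8\,\mathrm{diam}(Z)\quad\text{for every } Z\subseteq Y \text{ within one band.}\tag{1}$$
This is clear if $|Z|\le2$. Otherwise, let $l$ be the level of the lowest member. The third lowest member is within $2^{l-2}$ of $h$, so $\mathrm{diam}(Z)\ge2^{l-2}$. The step from a member $v$ to the next costs at most $d(v,h)$, so $L(Z)\le2^{l+1}$.

For (i), form the parts greedily from below. The lowest states of the parts are pairwise more than $R/4$ apart, so by (1) each band contains at most 32 of them. Among these states, select every $32(1+\lceil1/\eta\rceil)$-th one, starting with the first. Consecutive selected speeds differ by a factor of at least $(1+\eta)^{\lceil1/\eta\rceil}\ge2$. Hence at most $\kappa$ states are selected, and there are at most $n$ parts.

For (ii), let $u(t)$ be the lowest state that $y^*$ has visited since it last entered its current band. Let $y(t)$ be the highest state of $Y$ that is at most $u(t)$. Then $y\le y^*$, and the two lie in the same band.

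Consider one stay of $y^*$ in a band, entered from a state $v$. Let $m$ be the cost of the moves of $y^*$ in this stay, including the entering move.

- If $v$ is below the band, then $y$ stays between $v$ and the first state of the stay, and hence within $m$ of $v$.
- If $v$ is above the band, then $d(u(t),h)\le m$ and $d(h,v)\le m$. By the definition of $Y$, $y$ stays within $2m$ of $h$, and hence within $3m$ of $v$.

In both cases $y$ descends through a set of diameter at most $2m$, at cost at most $16m$ by (1). It also stays within $4m$ of $y^*$. The move of $y$ at the start of the stay therefore costs at most $4m'+3m$, where $m'$ is the cost of the previous stay. Summing over the stays proves (ii). □

### 3.2 The Speed Scaling Policy

The results of this subsection hold for any bounded function $W\ge0$, whatever the job selection policy.

**Lemma 2.** *A search makes at most $4N$ tests. If a candidate $v$ survives a successful search, then at most $3\delta N$ of these tests were made at states below $v$.*

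*Proof.* A test that ends by flow multiplies the total mass by at most $1+\delta$. A test that ends by energy removes more than a $\delta$ fraction of it, because the tested candidate is the lowest eligible one. After $f\le N$ tests of the first kind and $g$ of the second, the total mass is thus at most $(n+1)e^{\delta(f-g)}\le e^{\delta(2N-g)}$.

While some candidate remains, the total mass is at least 1, so $g\le2N$. This gives at most $3N+1$ tests. If $v$ survives, then every test below $v$ ended by flow and doubled the mass of $v$. There are at most $2\delta N/\ln2\le3\delta N$ such tests. □

We record some consequences, writing $F_{\rm cl}$ and $F_{\rm de}$ for the flow in a climb and in a descent.

**Climbs.** Consider a climb from $a$, finished or not, whose last radius is $r$ and whose last state is $b$. Its flow is at most $2Ar$. If $r=r_0$, it makes no move and uses energy at most $r_0$. Otherwise $F_{\rm cl}\ge Ar/2$, and its energy and moves cost at most $4r$ in total. In both cases,
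$$d(a,b)\le2F_{\rm cl}/A.\tag{2}$$

**Descents.** Consider a descent, finished or not, whose last radius is $r$. By Lemma 2, its flow is at most $8Nr$, and its energy and moves cost at most $17Nr$ in total. If it is finished, then $F_{\rm de}\ge Nr$.

Earlier in the same cycle, a test at $\mathrm{bot}(b,r/2)$ ended by energy with threshold at least $r/2$. This was the last test of the previous search or, if $r=2r_0$, the last test of the climb. In particular $\mathrm{bot}(b,r/2)\neq0$, so $d(0,b)>r/2$. Descents do not increase the distance from state 0, so (2) gives $d(0,b)\le2F/A$. Hence
$$r\le4F/A.\tag{3}$$

**Lemma 3.** (i) $E(x)+S(x)\le19F$. (ii) *For every trajectory $y$ in $Y$, $M(y)\le4\delta F+12A\,C(y)$.*

*Proof.* For (i), the energy and moves of a climb cost at most $F_{\rm cl}+r_0$, and those of a finished descent cost at most $17F_{\rm de}$. The term $r_0$ is at most the flow of the preceding descent. It is not needed for the first climb, whose first test is at state 0. By (3), an unfinished descent costs at most $68NF/A\le F$. Adding these bounds gives (i).

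For (ii), let $d^+(a,v)=d(a,\max(a,v))$ and $d^-(a,v)=d(a,\min(a,v))$. By monotonicity and the triangle inequality, both functions are 1-Lipschitz in each argument. As $a$ increases, $d^+$ does not increase and $d^-$ does not decrease.

Consider a cycle. Let $y_0$ be the state of $y$ just before it. Let $y_{\rm lo}$ and $y_{\rm hi}$ be the extreme states of $y$ in the cycle, counting $y_0$. Let $m$ and $q$ be the contributions of the cycle to the first and second terms of $C(y)$. Then $d(y_{\rm lo},y_{\rm hi})\le m$. We use the potential
$$\Phi(a)=2A\,d^+(a,y_0)+32N\,d^-(a,y_0).$$
If a test at $v$ in this cycle ends by energy with threshold $g$, then either $y\ge v$ throughout the test or $y_{\rm lo}<v$. Hence
$$q\ge g,\qquad\text{or}\qquad y_{\rm lo}<v\ \text{ and }\ d^+(v,y_0)\le m.\tag{4}$$
Write $M_{\rm cl}$ and $M_{\rm de}$ for the contributions of the climb and the descent to $M(y)$.

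*The climb from $a$ to $b$.* A test of radius $r'$ contributes to $M(y)$ only if $\mathrm{top}(a,r')<y_{\rm hi}$, which implies $r'<d^+(a,y_{\rm hi})$. Summing over these radii gives, whether or not the climb is finished,
$$M_{\rm cl}\le2A\,\big(d^+(a,y_0)+m\big).\tag{5}$$
Suppose that the climb finishes with radius $r$. By (2), the $d^-$ term of $\Phi$ grows by at most $64NF_{\rm cl}/A=\delta F_{\rm cl}$. The $d^+$ term does not grow. If $q\ge r$, then $M_{\rm cl}\le2Aq$. Otherwise $d^+(b,y_0)\le m$ by (4), so by (5), $M_{\rm cl}$ plus the change in the $d^+$ term is at most $4Am$. In both cases,
$$M_{\rm cl}+\Phi(b)-\Phi(a)\le\delta F_{\rm cl}+4A(q+m).\tag{6}$$

*The descent from $b$ to its final state $a'$.* Let $r$ be its last radius. We show that
$$M_{\rm de}+\Phi(a')-\Phi(b)\le3\delta F_{\rm de}+5A(q+m).\tag{7}$$
The $d^-$ term does not grow, since $a'\le b$.

*Case 1: $q\ge r/2$.* Then $M_{\rm de}\le8Nr\le Aq$. The $d^+$ term grows by at most $2A\,d(a',b)\le2Ar\le4Aq$.

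Now assume $q<r/2$. Some test at $a'$ in this cycle ended by energy with threshold at least $r/2$. So (4) gives $y_{\rm lo}<a'$ and shows that the $d^+$ term grows by at most $2Am$.

*Case 2: some candidate $v\ge y_{\rm hi}$ survives the last search.* The earlier searches tested only states at or above $\mathrm{bot}(b,r/2)\ge v$, so they contribute nothing to $M(y)$. By Lemma 2, $M_{\rm de}\le3\delta Nr\le3\delta F_{\rm de}$.

*Case 3: every surviving candidate is below $y_{\rm hi}$.* Since $y_{\rm lo}<a'\le\mathrm{bot}(b,r/2)$, we have $d^-(b,y_0)\ge r/2-m$.

Next, either $y_{\rm hi}\ge a'$, or $a'$ is the lowest deleted candidate and $y_{\rm hi}$ lies strictly between $a'$ and the candidate just below it. In the latter case $y_{\rm hi}$ is in the cell of $a'$. Either way $d^-(a',y_{\rm hi})\le r/4$, so $d^-(a',y_0)\le r/4+m$.

The $d^-$ term therefore changes by at most $64Nm-8Nr$. As $M_{\rm de}\le8Nr$ and $64N\le A$, (7) follows.

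*Summing over cycles.* At the end of a cycle we replace $y_0$ by the current state of $y$, which raises $\Phi$ by at most $3Am$. By (6) and (7), the shortfall of a finished cycle plus the change in $\Phi$ is at most $3\delta$ times its flow plus $12A(q+m)$. Initially $\Phi=0$.

In the last, unfinished cycle, (5) gives $M_{\rm cl}\le\Phi(a)+2Am$. By (3), $M_{\rm de}\le32NF/A=\delta F/2$. Adding all these bounds proves (ii). □

### 3.3 From Shortfall to Weighted Flow

We need a version of the speed augmentation bound for WSETF [7] that allows varying speed and an arbitrary starting time. The lemma holds for every $\eta>0$. The *capacity* of a time interval is the integral of the actual speed over it.

**Lemma 4.** *Let $u\le t$, and let $O$ be a set of jobs that contains all jobs active under WSETF just before $u$. Suppose that for every $v\in[u,t]$, the jobs outside $O$ released in $[v,t]$ have total size at most $1/(1+\eta)$ times the capacity of $[v,t]$. Then $W(t)\le(1+1/\eta)\,w(O)$.*

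*Proof.* Let $\ell_j$ be the ratio of job $j$ at time $t$, and let $U$ be the set of jobs outside $O$ that are active at $t$. Each $j\in U$ was released in $[u,t]$, and by hypothesis the capacity since its release is positive. Hence $\ell_j>0$.

Fix $\lambda>0$. Let $v\in[u,t]$ be smallest such that at every time in $(v,t]$ some active job has ratio below $\lambda$. During $(v,t]$ the processor is fully used, and only on jobs with $\ell_j\le\lambda$. Let $J$ be the set of jobs outside $O$ released in $[v,t]$. By the minimality of $v$, the set $J$ contains every job outside $O$ that is processed in $(v,t]$, and every $j\in U$ with $\ell_j<\lambda$.

By hypothesis, the work done on $O$ in $(v,t]$ is at least $\eta$ times the total size of $J$. Therefore
$$\eta\sum_{j\in U:\ \ell_j<\lambda}w(j)\ell_j\ \le\sum_{j\in O:\ \ell_j\le\lambda}w(j)\ell_j .$$
Multiplying by $\lambda^{-2}$ and integrating over $\lambda>0$ gives $\eta\,w(U)\le w(O)$. □

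Let $y$ be obtained from the trajectory of OPT by Lemma 1 (ii). Being at least as fast as $y$ at the present moment does not remove the backlog from earlier times. We therefore define a trajectory $z\ge y$ that remains at each state of $y$ until the work done there could have been repeated.

> **Queue 1.** While $y=i\ge1$, fluid of class $i$ arrives at rate $s_i$. A server of rate $\eta s_{x(t)}$ serves the highest class first. Let $z(t)$ be the maximum of $y(t)$ and the classes with positive backlog.

Between moves of $y$, the function $z$ can only decrease, so $z$ is a trajectory in $Y$.

**Lemma 5.** (i) $C(z)\le2S(y)+c\,E(y)$. (ii) $F\le cF^*+c^2M(z)$.

*Proof.* For (i), we first bound $S(z)$. Maintain a set $Z$, initially $\{0\}$. Insert every state to which $y$ moves. Delete $\max Z$ whenever it differs from $y(t)$ and has no backlog. Then $z=\max Z$.

Suppose that $y$ moves from $i\in Z$ to $j\notin Z$. If $j>\max Z$, then the upward move of $z$ and the increase in $L(Z)$ both equal $d(\max Z,j)\le d(i,j)$. Otherwise $j$ falls between neighbors $j'<j''$ of $Z$. By monotonicity, $L(Z)$ grows by
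$$d(j',j)+d(j,j'')-d(j',j'')\le\min\{d(j',j),d(j,j'')\}\le d(i,j).$$
Each deletion lowers $L(Z)$ by exactly the cost of the corresponding downward move. Hence $S(z)\le2S(y)$.

For the second term of $C(z)$, give each unit of class $i$ the value $P_i/s_i$. The total value that arrives is $E(y)$. When $x\le z=y$, we have $P_x\le P_y$. When $x\le z$ and $z>y$, the server removes value at rate $\eta s_xP_z/s_z\ge\eta P_x$. So the second term is at most $(1+1/\eta)E(y)$.

For (ii), call $t$ *slow* if $x(t)<z(t)$. Fix $\omega>0$ and a maximal time interval $I$, starting at $u$, on which $W>\omega$. We use a second queue on $I$.

> **Queue 2.** The queue is empty at $u$. While $y=i>x$, fluid of class $i$ arrives at rate $s_i$. A server of rate $\eta s_{x(t)}$ serves the lowest class first.

Let $t\in I$ be a time that is not slow and has $W(t)>c(\omega+W^*(t))$. Let $O$ consist of our active jobs just before $u$ and the active jobs of OPT at $t$. Then $w(O)\le\omega+W^*(t)$, so the hypothesis of Lemma 4 fails for some $v\in[u,t]$. By time $t$, OPT completes all jobs outside $O$ released in $[v,t]$. Thus
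$$(1+\eta)\int_v^ts_y\ \ge\ \int_v^ts_{y^*}\ >\ \frac{1+\epsilon}{1+\eta}\int_v^ts_x\ \ge\ (1+\eta)(1+2\eta)\int_v^ts_x .$$

We split $\int_v^ts_y$ according to the state $y(\tau)$.

- Times with $y(\tau)\le x(\tau)$ contribute at most $\int_v^ts_x$.
- Times with $y(\tau)>x(t)$ contribute at most $\eta\int_v^ts_x$. This follows from Fact 1, since $z(t)\le x(t)$ means that Queue 1 has no backlog above class $x(t)$.

Hence the times with $x(\tau)<y(\tau)\le x(t)$ contribute more than $\eta\int_v^ts_x$. By Fact 1, Queue 2 has backlog at time $t$ in some class at most $x(t)$.

Now give each unit of class $i$ in Queue 2 the value $1/s_i$. Value arrives at rate at most 1, and only at slow times. At every time $t$ as above, it is removed at rate at least $\eta$. So these times have measure at most $1/\eta$ times that of the slow times in $I$. Adding the slow times themselves and summing over $I$, we obtain
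$$\big|\{t:W(t)>c(\omega+W^*(t))\}\big|\ \le\ c\,\big|\{t\text{ slow}:W(t)>\omega\}\big| .$$
Integrating over $\omega$ gives $\int(W/c-W^*)^+dt\le c\,M(z)$, which implies (ii). □

*Proof of Theorem 1.* Lemmas 5 (ii) and 3 (ii) give
$$F\le cF^*+4c^2\delta F+12c^2A\,C(z).$$
Here $4c^2\delta=1/2$, and $F$ is finite because $T$ is. By Lemmas 5 (i) and 1 (ii), $C(z)\le46S^*+cE^*$. Hence
$$F\le2cF^*+24c^2A\,(46S^*+cE^*).$$
The total cost is at most $20F$ by Lemma 3 (i). Since $c=O(1/\epsilon)$, $A=O(c^4\log n)$ and $n=O(\kappa/\epsilon)$, letting $T\to\infty$ proves the theorem. □

## 4 Lower Bound

We now show that the dependence on $\kappa$ is necessary on each processor. The input reveals a hidden speed one bit at a time. Idle periods penalize states that are too fast, and dense streams of jobs penalize states that are too slow.

**Theorem 2.** *On every processor of Section 2, every online algorithm with speedup at most 2 has competitive ratio $\Omega(\log\kappa)$. This holds for randomized clairvoyant algorithms against an oblivious adversary, and for unit-weight jobs.*

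*Proof.* A single job of size tending to infinity shows that the ratio is at least $1/2$. We may therefore assume $q:=\lfloor\frac12\log_2\kappa\rfloor\ge4$.

Let $v_1<\dots<v_\kappa$ witness the spread, and let $R=d(v_1,v_\kappa)$. Put $u_j=v_{1+j\lceil\log_2q\rceil}$ for $1\le j\le4\cdot2^q$. These states exist because $1+4\cdot2^q\lceil\log_2q\rceil\le4^q\le\kappa$. Their pairwise distances lie in $[R/4,R]$. Consecutive speeds among them differ by a factor of at least $q$, and so do consecutive powers. Call the $2^q$ states $u_4,u_8,\dots$ *targets*. Choose $\Delta>0$ with $(1+P_{v_\kappa})\Delta\le R/q$, and an integer $B\ge4R/\Delta$.

The input consists of many independent rounds. A round starts with the list of all targets and has $q$ steps. Each step keeps the lower or the upper half of the list, uniformly at random. Let $l$ and $h$ be the lowest and highest targets kept. The step then has two parts.

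1. A pause of length $R/(qP_h)$, with no releases.
2. A stream of length $\Delta$, in which $B$ unit-weight jobs of size $s_l\Delta/B$ are released at equal spacing.

An offline schedule spends the whole round at the one target left at the end. It completes each job by the next release time, so it pays at most $2R/q$ per step. With the move between targets, it pays at most $3R$ per round, plus $2d(0,v_\kappa)$ once.

For the online algorithm, condition on the history before a step. Let $u_{4i}$ be the highest target in the lower half of the current list.

Suppose that the current state is at least $u_{4i+2}$. With probability $1/2$ we have $h=u_{4i}$. The algorithm then either moves below $u_{4i+1}$, paying at least $R/4$, or draws power at least $qP_h$ throughout the pause, paying at least $R$.

Suppose instead that the current state is below $u_{4i+2}$. With probability $1/2$ we have $l=u_{4i+4}$. The algorithm then either moves above $u_{4i+3}$, paying at least $R/4$, or has actual speed at most $2s_l/q\le s_l/2$ throughout the stream. In the latter case the stream causes flow at least $B\Delta/4\ge R$.

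The expected online cost is thus at least $qR/8$ per round. As the number of rounds grows, the resulting lower bound tends to $q/24$. □

**Corollary 1.** *Fix $0<\epsilon\le1$ and a convex, strictly increasing power function with $P(0)=0$. With $(1+\epsilon)$-speedup, the following hold.*

(i) *For any finite set of speeds and $d(i,j)=|h_i-h_j|$ with $h$ strictly increasing, there is a deterministic non-clairvoyant algorithm whose ratio depends only on $\epsilon$.*

(ii) *If the speeds are $\{0\}\cup[s_{\min},s_{\max}]$ with $s_{\max}\ge4s_{\min}>0$, and every change has the same positive cost, then the optimal ratio is $\Theta(\log\log(s_{\max}/s_{\min}))$. If all positive speeds are available, no ratio is finite.*

*Proof.* In (i), distances add along the states, so $\kappa\le5$.

For the upper bound in (ii), let $Y$ consist of 0 and the speeds $s_{\min}(1+\eta)^j\le s_{\max}$, and let $n=|Y|$. Lemma 1 then holds by using singleton parts and rounding speeds down. The rest of Section 3 is unchanged.

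For the lower bounds, apply the proof of Theorem 2 to the speeds $2^js_{\min}$, or to arbitrarily many powers of 2. That proof is unaffected by the presence of other speeds. □

## 5 Free Speed Changes

Finally, we return to the model of [13]. Changes are free, and the speed may be any number between 0 and $s_{\max}\le\infty$. The power function $P$ is strictly increasing, convex and differentiable, with $P(0)=0$. Let $Q$ be its inverse, extended by $Q(\omega)=s_{\max}$ for $\omega\ge P(s_{\max})$. AJW runs at the nominal speed $\sigma(t)=Q(W(t))$.

A fixed-speed policy is *locally $c$-competitive* if its active weight is always at most $c$ times that of any other schedule at the same speed. We run such a policy at varying speed by using cumulative capacity as its clock.

**Theorem 3.** *Consider weighted flow plus energy with free speed changes.*

(i) *Any deterministic, locally $c$-competitive policy combined with AJW is $2c$-competitive without speedup.*

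(ii) *For every $\epsilon>0$, WSETF combined with AJW is $2(1+\frac1\epsilon)$-competitive with $(1+\epsilon)$-speedup.*

(iii) *For $P(s)=s^\alpha$ and $s_{\max}=\infty$, there is an $(e+1)(\alpha+1)$-competitive non-clairvoyant algorithm without speedup.*

*Proof.* In (ii), let $c=1+1/\epsilon$. Let $s^*$ be the speed of OPT. In both (i) and (ii), for all $u\le t$,
$$\text{if }\int_v^ts^*\le\int_v^t\sigma\ \text{ for all } v\in[u,t],\quad\text{then }\ W(t)\le c\,\big(W(u^-)+W^*(t)\big).\tag{8}$$
For (ii), this is Lemma 4 with $\eta=\epsilon$. For (i), compare with a schedule that copies ours until $u$ and then runs, in order of release, the jobs released in $[u,t]$ that OPT completes by $t$. The hypothesis of (8) ensures that it completes them by $t$.

Let $\ell=(W/c-W^*)^+\le W$, and fix $\omega\ge0$. On each maximal interval with $W>\omega$, start an empty queue with arrival rate $s^*$ and service rate $\sigma$. By (8) and Fact 1, this queue is non-empty whenever $\ell>\omega$. It cannot shrink by more than it grows, so
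$$\int_{\ell>\omega}(\sigma-s^*)^+\,dt\ \le\ \int_{W>\omega}(s^*-\sigma)^+\,dt.\tag{9}$$
For $\omega\ge P(s_{\max})$ the queue is always empty, so $\ell\le P(s_{\max})$.

Let $g(0)=0$ and $g(\omega)=P'(Q(\omega))$ for $\omega>0$. Then $g(\omega)=\mu([0,\omega))$ for some measure $\mu$. Integrating (9) against $\mu$ gives
$$\int g(\ell)(\sigma-s^*)^+\,dt\ \le\ \int g(W)(s^*-\sigma)^+\,dt .$$
By convexity and $\sigma\ge Q(\ell)$, the left integrand is at least $(\ell-P(s^*))^+$. The right integrand vanishes unless $s^*>\sigma$. In that case $P(\sigma)=W$, and the integrand is at most $P(s^*)-W\le P(s^*)-\ell$.

Hence $\int(\ell-P(s^*))^+\le\int(P(s^*)-\ell)^+$, that is, $\int\ell\le E^*$. It follows that $F\le c(F^*+E^*)$. AJW uses energy at most $F$, which proves (i) and (ii).

For (iii), take $\epsilon=1/\alpha$ in (ii) and obtain the extra speed by drawing more power. The energy is then at most $(1+1/\alpha)^\alpha F\le eF$, and $c=\alpha+1$. □

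For unit weights, applying the proof of (i) to shortest-remaining-processing-time, which is locally 1-competitive, recovers the ratio 2 of [3].
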